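# Proximal Sampling from a Wasserstein Start without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Chen bound the cost of proximal sampling from a log-concave, semi-smooth target in terms of the Wasserstein distance $W$ between the initial law and the target. We determine how much of this bound survives without convexity and without any functional inequality. Let $M$ be the effective smoothness constant and $\varepsilon$ the total variation accuracy. Their algorithm keeps its rate $MW^2/\varepsilon^2$ as long as $\varepsilon\gtrsim MW^2$, and no algorithm has a better rate. Below this threshold, in high dimension, the optimal cost is multiplied by $\exp(\Theta(L(W/\sqrt\varepsilon)^{1+\alpha}))$ when the gradient is $\alpha$-Hölder with constant $L$. The lower bounds hold for all randomized first-order algorithms, with any finite number of initial samples. In each fixed dimension $d\ge3$, we determine the complexity up to logarithmic factors.

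## 1 Introduction

Convergence guarantees for sampling usually take one of two forms. The first assumes a log-Sobolev inequality (LSI) or a Poincaré inequality (PI) and allows a non-convex potential. The second assumes convexity and depends only on the Wasserstein distance $W$ from the initial law to the target.

Liang & Chen (2023) prove guarantees of both forms for semi-smooth potentials. They run the alternating sampling framework (ASF) of Lee et al. (2021) and implement its restricted Gaussian oracle (RGO) by rejection sampling. For log-concave targets, their Theorem 5.1 and Pinsker's inequality give total variation error $\varepsilon$ after $\tilde O(dMW^2/\varepsilon^2)$ queries. Here $M=L^{2/(1+\alpha)}$ if the gradient is $\alpha$-Hölder with constant $L$.

Their RGO does not use convexity. We ask whether their Theorem 5.1 needs it. A multimodal target can have an arbitrarily large Poincaré constant, while an approximate sampler for it is accurate in Wasserstein distance. The question is then how many queries turn this accuracy into total variation accuracy. The answer is governed by
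$$\kappa=\frac{MW^2}{\varepsilon^2},\qquad R=\sqrt{\frac{MW^2}{\varepsilon}},\qquad H=L\Big(\frac{W}{\sqrt\varepsilon}\Big)^{1+\alpha}.$$
A Wasserstein error $W$ can carry mass $\varepsilon$ over a distance $W/\sqrt\varepsilon$. The quantity $H$ is the order of the highest barrier that fits in this distance.

We make three contributions. i) The ASF converges from a Wasserstein start for every semi-smooth potential, and the convex bound grows by a factor $e^{O(H)}$, up to logarithms. This factor is constant when $\varepsilon\gtrsim MW^2$. ii) Every algorithm needs $\Omega(\kappa e^{cH})$ queries once $d\ge H+\log\kappa$. Thus the rate $\kappa$, the threshold and the order of the exponent are all optimal. iii) We determine the complexity in each fixed dimension $d\ge3$. Table 1 compares these results with earlier ones.

**Table 1: Queries needed for total variation error $\varepsilon$ when $W_2(\rho_0,\pi)\le W$.**

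| Source | Complexity | Assumption |
|---|---|---|
| Liang & Chen (2023) | $\tilde O(\kappa d)$ | convex, semi-smooth |
| Vence-Nogueira (2026) | $O(\kappa)$ | convex, Lipschitz |
| He & Zhang (2025) | $(H/d)^{\Theta(d)}$ | smooth, $\rho_0$ a point mass |
| this paper (Thm. 3.6) | $O(\kappa e^{CH}d\log^2(2d))$ | semi-smooth |
| this paper (Thm. 3.6) | $O(\kappa e^{CH})$ | $\alpha=0$ |
| this paper (Thm. 5.5) | $\Omega(\kappa e^{cH})$ | semi-smooth, $d\ge H+\log\kappa$ |
| this paper (Cor. 5.6) | $\tilde\Theta(\varepsilon^{-1}\max\{R^2,R^d\})$ | semi-smooth, fixed $d\ge3$ |

**Related works:** The convex rate of the ASF is due to Chen et al. (2022). Fan et al. (2023), Guo et al. (2026) and Vence-Nogueira (2026) reduce the dimension dependence of proximal sampling. Their guarantees for the ASF assume convexity or a functional inequality. Without these assumptions, reverse transport inequalities (Altschuler & Chewi, 2023) give error $O(\sqrt MW)$ for smooth potentials. We reach error of order $MW^2$ at polynomial cost. Local stationarity without isoperimetry is studied by Balasubramanian et al. (2022) and Liu et al. (2024), and initialization from data by Koehler et al. (2024).

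The closest result is that of He & Zhang (2025), who treat smooth potentials with a bounded second moment. This is the case of a point mass $\rho_0$, in the range $LW^2\ge d$, so that $H\ge d/\varepsilon$. A general initial law gives access to the range $H\ll d$, which contains the threshold. Zhou & Suzuki (2026) prove that the cost under LSI is at least linear in the condition number, at constant accuracy. Zou & Wang (2026) prove subpolynomial lower bounds in $d$ with free draws from an unknown warm law. Hidden wells, which we also use, appear in Ma et al. (2019), Chewi et al. (2023) and He & Zhang (2025).

## 2 Problem formulation and background

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$. The potential $f$ is locally Lipschitz and has a measurable selection $f'$ of Fréchet subgradients with
$$\|f'(u)-f'(v)\|\le\omega(\|u-v\|),\qquad \omega(t)=\sum_{i=1}^I L_it^{\alpha_i},\tag{1}$$
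where $L_i>0$ and $\alpha_i\in[0,1]$. We call such potentials semi-smooth. Apart from integrability of $e^{-f}$, nothing else is assumed.

Put $\Phi(t)=t\omega(t)$. Since $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing,
$$u\Phi(t)\le\Phi(ut)\le u^2\Phi(t)\qquad(u\ge1).\tag{2}$$
Define $r_0$ by $\Phi(r_0)=1$, and let $M=r_0^{-2}$. Then
$$\Phi(t)\le1+Mt^2,\qquad\omega(t)\le\sqrt M+Mt.\tag{3}$$
For a single term, $M=L^{2/(1+\alpha)}$. In general $M$ is comparable to $\sum_iL_i^{2/(1+\alpha_i)}$, with constants depending only on $I$.

For $W>0$ and $\varepsilon\in(0,1)$, set
$$r=W/\sqrt\varepsilon,\qquad R=r/r_0,\qquad\kappa=R^2/\varepsilon,\qquad H=\Phi(r).$$
By (2), $H$ lies between $R$ and $R^2$. In particular, $R\le\max\{1,H\}$. We assume $\kappa\ge1$ throughout. The letters $c,C$ denote positive universal constants, and $c_n,C_n$ may depend on $n$.

**Definition 2.1.** An algorithm knows $d,\omega,W,\varepsilon$. It receives $N$ independent draws from an unknown law $\rho_0$, where $N$ is any finite number depending on these parameters. It may then query $(f(x),f'(x))$ adaptively, with unlimited randomness and computation. Its output must be within $\varepsilon$ of $\pi$ in total variation whenever (1) holds and $W_2(\rho_0,\pi)\le W$. Let $Q$ be the infimum, over such algorithms, of the worst-case expected number of queries.

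Our upper bounds use $N=1$ and the following chain.

> **Algorithm 1** (ASF; Lee et al., 2021). Given $X_0$ and $\eta>0$, for $j=1,2,\dots$:
> 1. Draw $Y_j\sim\mathcal N(X_{j-1},\eta I)$.
> 2. Draw $X_j$ with density proportional to $\exp(-f(x)-\|x-Y_j\|^2/(2\eta))$.

Step 2 is the RGO. The transition kernel $P$ of $(X_j)$ is reversible with respect to $\pi$. We use one recent result on the RGO.

**Theorem 2.2** (Vence-Nogueira, 2026, Theorem 2). *Let $\gamma_d$ be the standard Gaussian law. There is an algorithm that, for every $d$ and every $1$-Lipschitz $F$, samples exactly from the law proportional to $e^F\gamma_d$, using fewer than $164$ evaluations of $F$ in expectation.*

We also use two classical facts.

- **(F1)** Let $\nu\propto e^{-U}$, where $U$ is a $\mu$-strongly convex function plus a function of oscillation at most $1$. Then $\mathbb E_\nu e^{\varphi-\mathbb E_\nu\varphi}\le\exp(eG^2/(2\mu))$ for every $G$-Lipschitz $\varphi$. This combines the Bakry–Émery, Holley–Stroock and Herbst theorems (Bakry et al., 2014).
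- **(F2)** If $u$ is uniform on a convex body $V$, then $W_2^2(\nu,u)\le\operatorname{diam}(V)^2\chi^2(\nu\|u)$. This follows from $W_2(\nu,u)\le2\|\nu-u\|_{\dot H^{-1}(u)}$ (Peyre, 2018) and the Poincaré inequality of Payne & Weinberger (1960).

Section 3 analyzes Algorithm 1 with small steps. Section 4 uses large steps to obtain a better bound in low dimension. Section 5 proves the lower bounds, and Section 6 concludes. Three auxiliary proofs are in Appendix A.

## 3 Proximal sampling for non-convex potentials

We first show that chains from nearby points have comparable laws after a short time. We then show that the expectation of a test function after a long time varies little over a short stationary run. Neither step needs the chain to mix globally.

The first lemma is proved in Appendix A. Part (a) is a version of Lemma 3.1 of Liang & Chen (2023).

**Lemma 3.1.** *Under (1):*

*(a) $|f(u)-f(v)-\langle f'(v),u-v\rangle|\le\Phi(\|u-v\|)$;*

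*(b) $f(\cdot+v)-f$ is $\omega(\|v\|)$-Lipschitz;*

*(c) $\mathbb E_\pi\|f'\|^2\le2eMd$.*

The next lemma removes an initial displacement gradually, following Arnaudon et al. (2006) and Altschuler & Chewi (2023).

**Lemma 3.2.** *Let $m\ge1$ be an integer, and assume that $\eta\le1/(4M)$ or $m=1$. Let $(Y_j,X_j)$ and $(Y_j',X_j')$ be the chains started at $x$ and $x+v$. Put $v_j=(1-j/m)_+v$. Over any finite horizon, the law of $(Y_j'-v_j,X_j'-v_j)_j$ relative to that of $(Y_j,X_j)_j$ satisfies*
$$\log(1+\chi^2)\le\frac{\|v\|^2}{m\eta}+12(m-1)\eta\,\omega(\|v\|)^2.\tag{4}$$
*In particular, (4) holds for $P^m(x+v,\cdot)$ relative to $P^m(x,\cdot)$. If $\|v\|\le s$ and $m=m(s):=\lceil s/(\eta\omega(s))\rceil$, then*
$$\log(1+\chi^2)\le13\Phi(s),\qquad m\chi^2\le26e^{13\Phi(s)}s^2/\eta.\tag{5}$$

*Proof.* Each of the first $m$ Gaussian steps of the shifted chain has an extra drift $v/m$. Its conditional value of $1+\chi^2$ is $\exp(\|v\|^2/(m^2\eta))$. The $j$th RGO law is tilted by $e^{-\varphi_j}$, where $\varphi_j=f(\cdot+v_j)-f$. This function vanishes for $j\ge m$, which settles (4) for $m=1$.

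Now let $\eta\le1/(4M)$ and $g=f+M\|\cdot\|^2$. By Lemma 3.1(a) and (3), the convex function
$$\hat g(x)=\sup_z\{g(z)+\langle g'(z),x-z\rangle\}$$
satisfies $g\le\hat g\le g+1$. Hence every RGO law satisfies (F1) with $\mu=1/\eta-2M\ge1/(2\eta)$. By Lemma 3.1(b), (F1) and Jensen's inequality, the tilted law has
$$1+\chi^2=\frac{\mathbb Ee^{-2\varphi_j}}{(\mathbb Ee^{-\varphi_j})^2}\le e^{12\eta\omega(\|v\|)^2}.$$
These conditional bounds are uniform in the past, so they multiply to give (4). The statement for $P^m$ follows from $v_m=0$ and data processing.

For $m=m(s)$, the two terms in (4) are at most $\Phi(s)$ and $12\Phi(s)$. If $m=1$, then $\chi^2\le(s^2/\eta)e^{\Phi(s)}$. If $m\ge2$, then $m\le2s/(\eta\omega(s))$ and $\chi^2\le13\Phi(s)e^{13\Phi(s)}$. This proves (5). ∎

**Lemma 3.3.** *Let $\eta>0$, $1\le m\le k$ and $0\le\psi\le1$. Let $(X,X')$ be a coupling with $X\sim\pi$, and write $\chi_m^2=\chi^2(P^m(X',\cdot)\|P^m(X,\cdot))$. For every event $E$,*
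$$\mathbb E\big[|P^k\psi(X')-P^k\psi(X)|\,;E\big]\le\big(\mathbb E[m\chi_m^2\,;E]/k\big)^{1/2}.$$

*Proof.* Let $\mathcal V(x)$ be the variance of $P^{k-m}\psi$ under $P^m(x,\cdot)$. Cauchy–Schwarz gives $|P^k\psi(X')-P^k\psi(X)|^2\le\chi_m^2\mathcal V(X)$. By stationarity and the spectral theorem for $P^2$,
$$\mathbb E\mathcal V(X)=\|P^{k-m}\psi\|_{L^2(\pi)}^2-\|P^k\psi\|_{L^2(\pi)}^2\le\sup_{0\le z\le1}z^{k-m}(1-z^m)\le\frac mk.$$
For the last step, $z^{k-m}(1-z^m)$ is the sum of the $m$ smallest terms of $\sum_{j<k}(1-z)z^j\le1$. A second application of Cauchy–Schwarz completes the proof. ∎

**Proposition 3.4.** *Assume (1), $W_2(\rho_0,\pi)\le W$ and $\eta\le1/(4M)$. Then $\|\rho_0P^k-\pi\|_{\rm TV}\le\varepsilon$ whenever*
$$k\ge C\,\frac{W^2}{\eta\varepsilon^2}\,e^{CH}\log\frac1{M\eta}.$$

*Proof.* Couple $X\sim\pi$ and $X'\sim\rho_0$ so that $\Delta=\|X-X'\|$ has $\mathbb E\Delta^2\le W^2$. Then $\mathbb P(\Delta>2r)\le\varepsilon/4$.

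Put $s_j=2^j\sqrt\eta$, and let $J\ge0$ be the first index with $s_J\ge2r$. Define $E_0=\{\Delta\le s_0\}$ and $m_0=1$. For $1\le j\le J$, define $E_j=\{s_{j-1}<\Delta\le s_j\}$ and $m_j=m(s_j)$. For these indices $s_j<4r$, so $\Phi(s_j)\le16H$. By (4) for $j=0$ and (5) for $j\ge1$,
$$m_j\chi_{m_j}^2\le104e^{208H}\Delta^2/\eta\quad\text{on }E_j.$$
Since $s/\omega(s)\le\max\{r_0^2,s^2\}$ and $\kappa\ge1$, we have $m_j\le17W^2/(\eta\varepsilon^2)\le k$.

Apply Lemma 3.3 on each $E_j$, with $\psi$ an indicator function. Summing with Cauchy–Schwarz gives
$$\|\rho_0P^k-\pi\|_{\rm TV}\le\frac\varepsilon4+\Big(\frac{104(J+1)e^{208H}W^2}{k\eta}\Big)^{1/2}.$$
Finally, $r/\sqrt\eta=R/\sqrt{M\eta}$, so $J+1\le C(1+H)\log(1/(M\eta))$. ∎

We implement the RGO by the rejection sampler of Liang & Chen (2023), with its center found by a fixed-point iteration. Appendix A bounds its cost along our chain.

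**Proposition 3.5.** *Assume (1), $W_2(\rho_0,\pi)\le W$ and $\eta=1/(4Md)$. Each iteration of Algorithm 1 can be implemented exactly with at most $C(\log(2d)+MW^2)$ expected queries.*

**Theorem 3.6.** *For every $d$ and $\omega$,*
$$Q\le C\kappa e^{CH}\,d\log^2(2d).$$
*In the non-smooth case $\omega\equiv L$, we have $Q\le C\kappa e^{CH}$.*

*Proof.* The first bound follows from Propositions 3.4 and 3.5, since $MW^2\le R^2\le1+H^2$.

If $\omega\equiv L$, then $M=L^2$ and $f-\langle f'(y),\cdot\rangle$ is $L$-Lipschitz. Take $\eta=1/(4M)$. After completing the square and rescaling, the RGO law is the standard Gaussian tilted by a $\frac12$-Lipschitz function. Apply Theorem 2.2 and Proposition 3.4. ∎

## 4 Proximal sampling in low dimension

When $H$ is much larger than $d$, it is cheaper to take long steps and implement the RGO on a net.

**Theorem 4.1.** *For every $d$ and $\omega$,*
$$Q\le\frac1\varepsilon\Big(C\max\{1,\min\{R,H/d\}\}\Big)^d\Big(1+\frac{\log(1/\varepsilon)}d\Big)^{d/2}.$$

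*Proof.* Take $\eta=r^2/d$ and $k=\lceil16de^{4d}/\varepsilon\rceil$. Use the coupling from Proposition 3.4. On $\{\Delta\le2r\}$, Lemma 3.2 with $m=1$ gives $1+\chi^2\le e^{4d}$ and $\chi^2\le e^{4d}\Delta^2/\eta$. By Lemma 3.3, the exact chain has error at most
$$\varepsilon/4+\big(e^{4d}W^2/(k\eta)\big)^{1/2}\le\varepsilon/2.$$

Now condition each RGO law on the ball $B(Y_j,D)$, where $D=\sqrt\eta(\sqrt d+t)$. The new chain can be coupled to agree with the exact chain until the latter has $\|X_j-Y_j\|>D$. At stationarity $X_j-Y_j\sim\mathcal N(0,\eta I)$, so this happens within $k$ steps with probability at most $ke^{-t^2/2}$. By the $\chi^2$ bound for paths and Cauchy–Schwarz, its probability from $\rho_0$ is at most
$$\varepsilon/4+\big(e^{4d}ke^{-t^2/2}\big)^{1/2}.$$
This is at most $\varepsilon/2$ for $t^2=C(d+\log(1/\varepsilon))$. For this choice, $r\le D\le Cr(1+\log(1/\varepsilon)/d)^{1/2}$.

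Let $\tau=\min\{r,\max\{r_0,rd/H\}\}$. Then $\Phi(\tau)\le d$ by (2). To sample a conditioned RGO law, query a $\tau$-net of the ball with at most $(3D/\tau)^d$ points. By Lemma 3.1(a), the linearization at the nearest net point approximates $f$ within $d$. Rejection sampling from this approximation takes at most $e^{2d}$ expected trials. Thus $Q\le k((3D/\tau)^d+e^{2d})$, which gives the claim. ∎

## 5 Lower bounds for non-convex potentials

The hard target puts half of its mass on a flat background and half in narrow wells. Space is divided into many blocks. In each block, the initial law moves a fraction of order $\varepsilon$ of the mass into the wells or out of them. A well found through an initial sample therefore tends to be overweighted. To remove this bias, an algorithm must find new wells with constant probability.

Throughout this section, $\varepsilon\le1/40$ and $\theta=20\varepsilon$. Fix an integer $1\le n\le d$ and positive numbers $\lambda,b,s$ with
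$$\lambda\ge4n,\qquad s\le b/4,\qquad b\,\omega(s)\ge32\lambda.\tag{6}$$
The wells have radius $b$, are smoothed at scale $s$, and occupy a volume fraction $e^{-\lambda}$. Write $B_t$ for the closed centered ball of radius $t$ in $\mathbb R^n$.

We place the wells on a lattice to avoid losing a factor exponential in $n$. The following form of a result of Rogers (1950) is proved in Appendix A.

**Lemma 5.1.** *There is a lattice $\Lambda\subset\mathbb R^n$ whose Voronoi cell $V$ satisfies $B_\ell\subset V\subset B_{4\ell}$ for some $\ell>0$.*

Scale the lattice so that $|V|=e^\lambda|B_b|$. Then $b<be^{\lambda/n}/4\le\ell\le be^{\lambda/n}$.

**The wells.** Set $h(t)=0$ for $t\ge b$, and
$$h(t)=g\int_t^b\min\{u/s,\,1,\,(b-u)/s\}\,du\qquad(0\le t\le b).$$
Choose $g>0$ so that $\int(e^{h(\|x\|)}-1)\,dx=|V|$. Then
$$4n/b\le g\le\omega(s)/4.\tag{7}$$
Indeed, $h\le gb$ forces $gb\ge\lambda$. At $g=\omega(s)/4$ we would have $h\ge gb/4\ge2\lambda$ on $[0,b/2]$. The integral would then be at least $2^{-n}(e^{2\lambda}-1)|B_b|\ge|V|$.

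**The potential.** Divide a cube $K$ of side $j^2$ into $j^n$ blocks of side $j$. We let $j\to\infty$ after all other parameters, including $N$, are fixed. Let $\Lambda_i$ consist of the points $p\in\Lambda$ for which $p+B_{8\ell}$ lies in block $i$. Given shifts $z_i\in V$, define
$$f_z(x)=f_0(x)-\sum_i\sum_{p\in\Lambda_i}h(\|x-p-z_i\|),$$
where
$$f_0(x)=\frac{\omega(s)}4\min_y\Big\{\operatorname{dist}(y,K)+\frac{\|x-y\|^2}{2s}\Big\}.$$
The *cells* $p+z_i+V$ lie in block $i$ and have disjoint interiors. Each contains one *well* $p+z_i+B_b$.

The gradient of $f_z$ has norm at most $\omega(s)/4$ and Lipschitz constant at most $\omega(s)/(4s)$. If $n<d$, add a potential of the form $f_0$, with $K=\{0\}$, in the remaining coordinates. These coordinates will be independent and exactly distributed under every initial law, and we suppress them. In either case,
$$\|\nabla f_z(x)-\nabla f_z(y)\|\le\omega(s)\min\{1,\|x-y\|/s\}\le\omega(\|x-y\|),$$
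so (1) holds.

**The initial laws.** Since $f_0=0$ on $K$,
$$e^{-f_z(x)}=e^{-f_0(x)}+\sum_i\sum_{p\in\Lambda_i}\big(e^{h(\|x-p-z_i\|)}-1\big).\tag{8}$$
Thus $\pi_z\propto e^{-f_z}$ is a mixture of a *background component* and a *well component*. Its normalizing constant does not depend on $z$. The weight of the well component tends to $1/2$ as $j\to\infty$.

Given signs $\sigma_i\in\{\pm1\}$, define $\rho_{z,\sigma}$ as follows. On every cell of block $i$, multiply the well component by $1+\theta\sigma_i$ and the background component by $1-\theta\sigma_i$. This preserves the mass of each cell.

**Lemma 5.2.** *For all $z$ and $\sigma$,*
$$W_2^2(\rho_{z,\sigma},\pi_z)\le C\varepsilon b^2e^{2\lambda/n}.\tag{9}$$
*If $n\ge3$ and $4^n\theta\le1/2$, then for every $a\ge0$ we also have $W_2^2(\rho_{z,\sigma},\pi_z)\le C\varepsilon\,\mathcal E(a)$, where*
$$\mathcal E(a)=a^2+\varepsilon e^\lambda\frac{b^2}{n^2}\,e^{4ns/b}\Big(1+\frac ab\Big)^{2-n}+\varepsilon4^nb^2e^{2\lambda/n}.\tag{10}$$

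*Proof.* We transport mass within each cell. Center the cell at its well. Let $u$ be uniform on $V$, and let $\mu$ have density $(e^{h(\|x\|)}-1)/|V|$. It suffices to bound the quadratic transport cost between
$$u+\mu\quad\text{and}\quad(1-\vartheta)u+(1+\vartheta)\mu,\qquad\vartheta=\pm\theta.$$
Moving mass $\theta$ by at most $\operatorname{diam}V\le8\ell$ proves (9).

For the second bound, let $u'$ be uniform on $B_\ell$, so that $u'\le4^nu$. We pass through the intermediate measure $(u-\vartheta u')+(1+\vartheta)\mu$. By (F2), transporting $u-\vartheta u'$ to $(1-\vartheta)u$ costs at most $C\theta^24^n\ell^2$. This gives the last term of (10).

The remaining transport is radial and takes place in $B_\ell$. Put $\beta=b/n$. The radial density of $u+\mu$ is
$$w(t)=\beta^{-1}e^{-\lambda}(t/b)^{n-1}e^{h(t)}\qquad(0<t<\ell).$$
Let $\Psi(t)=\mu(B_t)-u'(B_t)$. Since the density of $\mu$ is radially nonincreasing,
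$$0\le\Psi(t)\le\min\Big\{1,\int_0^tw\Big\},\qquad\Psi(\ell)=0.$$
For $0\le\tau\le1$, the measure $u+\mu+\tau\vartheta(\mu-u')$ has radial density $w_\tau\ge w/2$. As $\tau$ increases, its radial quantiles move monotonically with velocity $-\vartheta\Psi/w_\tau$.

Split the distance traveled by a quantile into the parts inside and outside $[b-a,b+a]$. The first part is at most $2a$, and its integral over the mass is at most $2a\theta$. Its square therefore integrates to at most $4a^2\theta$. For the second part, use Cauchy–Schwarz in $\tau$. The radial cost is then at most
$$8\theta a^2+4\theta^2\int_{|t-b|>a}\frac{\Psi(t)^2}{w(t)}\,dt.\tag{11}$$
We bound this integral on three ranges.

*Range $t>b+a$.* Here $h=0$, and the integral is at most
$$\frac{\beta be^\lambda}{n-2}(1+a/b)^{2-n}\le3\beta^2e^\lambda(1+a/b)^{2-n}.$$

*Range $b/2\le t<b-a$.* On $[b/2,b]$ we have $(t/b)^{n-1}\ge e^{-2(b-t)/\beta}$. Also $h(t)\ge4(b-t-s)/\beta$ there, by (7). Hence
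$$w(t)\ge\beta^{-1}\exp\big(-\lambda-4s/\beta+2(b-t)/\beta\big).\tag{12}$$
The integral is at most $\beta^2e^{\lambda+4s/\beta}e^{-2a/\beta}$, and $e^{-2a/\beta}\le(1+a/b)^{2-n}$.

*Range $t<\min\{b/2,b-a\}$.* This range is empty unless $a<b$. The function $w$ is log-concave on $(0,b/2]$. Before its mode, $\Psi(t)^2\le\Psi(t)\le tw(t)$. After its mode, $w(t)\ge w(b/2)$. By (12), the integral is at most
$$b^2+ne^{-n}\beta^2e^{\lambda+4s/\beta}.$$
Here $ne^{-n}\le C2^{-n}\le C(1+a/b)^{2-n}$.

Insert the three bounds in (11). The contribution of $b^2$ is absorbed by the last term of (10). The triangle inequality completes the proof. ∎

The next lemma averages over random signs, as in lower bounds for uniformity testing (Paninski, 2008).

**Lemma 5.3.** *Suppose that $W_2(\rho_{z,\sigma},\pi_z)\le W$ for all $j,z,\sigma$. Then $Q+1\ge e^\lambda/256$.*

*Proof.* Consider an algorithm as in Definition 2.1, with $N$ samples, at most $q$ expected queries, and output $Y$. Draw all $z_i\in V$ and $\sigma_i\in\{\pm1\}$ independently and uniformly. Let $\mathbb P$ describe the run on $(f_z,\rho_{z,\sigma})$. Let $\mathbb P_0$ describe the run on $(f_z,\pi_z)$, which is also a valid input. Below, $o(1)$ refers to $j\to\infty$.

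For the analysis, label each initial sample by its component in (8). Call a block *marked* if it contains a sample from the well component. Let $\mathcal A$ be the event that $Y$ lies in a well. Let $\mathcal B$ be the event that $Y$ lies in a well of an unmarked block.

*Accuracy forces $\mathbb P_0(\mathcal B)\ge1/8$.* Define $\psi(x)=\sigma_i$ on the wells of block $i$, and $\psi(x)=0$ elsewhere. The average of $\pi_z(\psi)$ over $\sigma$ is zero. The accuracy guarantee therefore gives $\mathbb E\psi(Y)\le2\varepsilon$.

The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is
$$\prod_{t=1}^N\big(1+\theta\sigma_{i(t)}\xi_t\big),$$
where $i(t)$ is the block of sample $t$. Here $\xi_t=1$ for a sample from the well component, $\xi_t=-1$ for a background sample in a cell, and $\xi_t=0$ otherwise. Under either law, the probability that two samples share a block is $O(N^2j^{-n})=o(1)$.

Under $\mathbb P_0$, the signs are independent of everything else. Suppose that no two samples share a block, and average the likelihood ratio times $\psi(Y)$ over the signs. The result is $\theta\xi_t$ if $Y$ lies in a well of the block of sample $t$, and zero if there is no such $t$. Thus it equals $\theta$ on $\mathcal A\setminus\mathcal B$, is at least $-\theta$ on $\mathcal B$, and vanishes off $\mathcal A$. It follows that
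$$2\varepsilon\ge\theta\big(\mathbb P_0(\mathcal A)-2\mathbb P_0(\mathcal B)\big)-o(1).$$
Accuracy under $\mathbb P_0$ gives $\mathbb P_0(\mathcal A)\ge1/2-\varepsilon-o(1)$. Since $\theta=20\varepsilon$ and $\varepsilon\le1/40$, we obtain $\mathbb P_0(\mathcal B)\ge1/8$ for large $j$.

*Wells of unmarked blocks are hard to find.* Under $\mathbb P_0$, condition on the labeled samples, the shifts of the marked blocks, and the algorithm's random seed. By (8), the density of these data does not involve the other shifts. Those shifts therefore remain independent and uniform. Any fixed point lies in a well of an unmarked block with probability at most $|B_b|/|V|=e^{-\lambda}$.

Run the algorithm for at most $16q$ queries with these wells deleted from the potential. Its queries, and its output if it stops, are now fixed points. If none of them lies in a deleted well, the true run agrees with this run up to that time. Markov's inequality and a union bound give
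$$\frac18\le\mathbb P_0(\mathcal B)\le\frac1{16}+(16q+1)e^{-\lambda}.$$
Hence $q+1\ge e^\lambda/256$. ∎

Since $W^2=\varepsilon r^2$, the two lemmas give the following criterion.

**Proposition 5.4.** *There is a universal $C_1\ge1$ such that, under (6), each of the following conditions implies $Q+1\ge e^\lambda/256$:*

*(A) $r\ge C_1be^{\lambda/n}$;*

*(B) $n\ge3$, $4^n\varepsilon\le1/40$, and $r^2\ge C_1\mathcal E(a)$ for some $a\ge0$.*

**Theorem 5.5.** *Let $\varepsilon\le e^{-24}$. For every $\omega$ as in (1), the following hold.*

*(i) For every $d$, we have $Q+1\ge c\exp\big(c\,d\log(1+H/d)\big)$.*

*(ii) If $d\ge H+\log\kappa$, then $Q+1\ge c\,\kappa e^{cH}$.*

*(iii) If $3\le n\le d$ and $4^n\varepsilon\le1/40$, then $Q+1\ge c_nT_n/\log^n(eT_n)$, where $T_n=\varepsilon^{-1}\max\{R^2,R^n\}$.*

*Proof.* **(i)** Put $c_1=1/(128C_1^2)$ and $n=\min\{d,\lfloor c_1e^{-12}H\rfloor\}$. If $n=0$, then $H$ is bounded and the claim is trivial. Otherwise take
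$$u=(c_1H/n)^{1/3}\ge e^4,\qquad\lambda=n\log u,\qquad b=\frac r{C_1u},\qquad s=\frac b4.$$
By (2),
$$b\omega(s)=4\Phi(s)\ge\frac H{4C_1^2u^2}=32nu\ge32\lambda.$$
So (6) and (A) hold. If $n<d$, then $\lambda\ge4n\ge cH$. If $n=d$, then $\lambda=(d/3)\log(c_1H/d)$ with $c_1H/d\ge e^{12}$. In both cases $\lambda\ge c\,d\log(1+H/d)$.

**(ii)** Since $d\ge H$, part (i) gives $Q+1\ge ce^{c_2H}$ for a universal $c_2\in(0,1)$. Put $B=2/c_2$, and let $\gamma\le1/B$ be a sufficiently small universal constant. We distinguish three cases.

*Case $H\ge B\log(1/\varepsilon)$.* Here $\kappa\le H^2/\varepsilon\le H^2e^{c_2H/2}$, so the bound from (i) suffices.

*Case $\gamma^{-2}\le H<B\log(1/\varepsilon)$.* Take
$$\lambda=\log\frac1\varepsilon+\gamma^3H,\qquad n=\lfloor\lambda/8\rfloor,\qquad a=\gamma r,\qquad s=\frac a{40},\qquad b=\frac{1280\lambda r}{\gamma H}.$$
Then $\lambda\le2\log(1/\varepsilon)$. Since $\kappa\ge1/\varepsilon$ in this case, we have $3\le n\le d$. We also have $\lambda/n\le16$ and $4^n\varepsilon\le\sqrt\varepsilon\le1/40$. Moreover, $b\ge r\ge a$ and $b\omega(s)\ge b(s/r)\omega(r)=32\lambda$. Thus (6) holds.

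Put $\beta=b/n$, so that $\beta\le Cr/(\gamma H)\le C\gamma r$. Since $a\le b$ and $n\ge3$,
$$e^{4s/\beta}(1+a/b)^{2-n}\le\exp\Big(\frac a{10\beta}-\frac a{6\beta}\Big)\le e^{-c\gamma^2H}\le e^{-\gamma^3H}.$$
The second term of (10) is therefore at most $\beta^2$. The third is at most $e^{32}\sqrt\varepsilon\,n^2\beta^2\le C\beta^2$. Hence $\mathcal E(a)\le C\gamma^2r^2$, and (B) holds for small $\gamma$. The claim follows from $e^\lambda\ge\kappa H^{-2}e^{\gamma^3H}$.

*Case $H<\gamma^{-2}$.* Here $\varepsilon\kappa=R^2\le\gamma^{-4}$. Take $e^\lambda=\gamma'\kappa$, where $\gamma'$ is a small constant chosen after $\gamma$. If $\lambda<24$, the claim is trivial. Otherwise take
$$n=\lfloor\lambda/8\rfloor,\qquad s=r_0,\qquad b=32\lambda r_0.$$
Then $3\le n\le d$, condition (6) holds, and $4^n\varepsilon\le\gamma'\gamma^{-4}\le1/40$. Also
$$\mathcal E(0)\le C\varepsilon r_0^2\big(e^\lambda+\lambda^24^{\lambda/8}\big)\le C\varepsilon r_0^2e^\lambda=C\gamma'r^2.$$
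So (B) holds for small $\gamma'$. Since $H$ is bounded, this proves the claim.

**(iii)** Put $S=\log(eT_n)$, $s=r_0$ and $b=32Sr_0$. Let $\gamma$ be sufficiently small, depending on $n$.

If $\gamma r\ge b$, take $a=\gamma r$ and $e^\lambda=\varepsilon^{-1}(a/b)^n$. Each term of (10) is at most $C_na^2$, so $\mathcal E(a)\le C_n\gamma^2r^2$.

If $\gamma r<b$, take $a=0$ and $e^\lambda=\gamma\kappa/S^2$. Provided that $\lambda\ge0$, we have $\mathcal E(0)\le C_n\varepsilon e^\lambda b^2\le C_n\gamma r^2$. In this case $R\le32S/\gamma$, so $T_n\le C_n\kappa S^{n-2}$.

In both cases $c_nT_n/S^n\le e^\lambda\le T_n$. If $\lambda<4n$, the claim is trivial. Otherwise (6) holds, because $b\omega(s)=32S\ge32\lambda$, and (B) applies. ∎

**Corollary 5.6.** *Let $\varepsilon\le e^{-24}$.*

*(a) If $\omega\equiv L$ and $d\ge H+\log\kappa$, then*
$$c\,\frac{L^2W^2}{\varepsilon^2}\,e^{cLW/\sqrt\varepsilon}\le Q+1\le C\,\frac{L^2W^2}{\varepsilon^2}\,e^{CLW/\sqrt\varepsilon}.$$

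*(b) For every $\omega$, if $d\ge3$ and $4^d\varepsilon\le1/40$, then*
$$c_d\,T_d/\log^d(eT_d)\le Q+1\le C_d\,T_d\log^{d/2}(eT_d).$$

*(c) For every $\omega$ and $d\ge3$, with $\Sigma=\log\kappa+d\log(1+H/d)$,*
$$c\,\Sigma-C\le\log(Q+1)\le C(\Sigma+\log d).$$

*Proof.* Part (a) combines Theorems 3.6 and 5.5(ii).

The lower bound in (b) is Theorem 5.5(iii). For the upper bound, use Theorem 3.6 if $R\le1$ and Theorem 4.1 if $R>1$.

The lower bound in (c) follows from Theorem 5.5(i) and from (iii) with $n=3$, since $T_3\ge\kappa$. For the upper bound, use Theorem 3.6 if $H\le d$. If $H>d$, use Theorem 4.1 with $1/\varepsilon\le\kappa$ and $(1+\log(1/\varepsilon)/d)^{d/2}\le\varepsilon^{-1/2}$. ∎

**Remark 5.7.** When $\varepsilon\gtrsim MW^2$, the lower bound $\Omega(\kappa)$ holds already in dimension $O(\log(e\kappa))$. There the algorithm of Liang and Chen is optimal up to logarithms for every $\omega$. In the other direction, take $d=\lceil H+\log\kappa\rceil$. By Theorem 5.5(ii), no bound $\kappa\cdot\operatorname{poly}(d,\log\kappa)$ can hold as $\kappa\to\infty$ with $H/\log\log\kappa\to\infty$.

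## 6 Conclusions

In total variation, the Wasserstein-start guarantee of Liang and Chen does not need convexity down to accuracy $\varepsilon\asymp MW^2$. In that range its rate $MW^2/\varepsilon^2$ is optimal for non-convex potentials. Below that range, every algorithm pays in high dimension a factor exponential in $\sum_iL_i(W/\sqrt\varepsilon)^{1+\alpha_i}$, and the ASF attains this exponent up to a constant.

We have not determined the constant in the exponent, or the optimal dimension factor when some $\alpha_i>0$. Our lower bounds use non-convex potentials and sample access to $\rho_0$. They do not exclude faster methods for log-concave targets, or methods that can evaluate the initial density.

## References

- J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.
- M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
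- D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.
- Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- S. Chewi, P. Gerber, H. Lee, and C. Lu. Fisher information lower bounds for sampling. *ALT*, 2023.
- J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.
- W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
- Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.
- F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
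- Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- J. Liang and Y. Chen. A proximal algorithm for sampling. *TMLR*, 2023. arXiv:2202.13975.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, and M. I. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
- L. Payne and H. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 1960.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.*, 1950.
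- R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
- H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
- Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

## A Missing proofs

### A.1 Proof of Lemma 3.1

We have $f'=\nabla f$ almost everywhere. By (1), the function $f-\langle f'(v),\cdot\rangle$ is therefore $\omega(t)$-Lipschitz on $B(v,t)$. This proves (a). Part (b) follows in the same way.

For (c), let $u$ be a unit vector. Translation invariance of Lebesgue measure and (a) give
$$1=\mathbb E_\pi e^{f(X)-f(X\pm r_0u)}\ge e^{-1}\mathbb E_\pi e^{\mp r_0\langle f'(X),u\rangle}.$$
Average the two inequalities and use $\cosh t\ge t^2/2$. This gives $\mathbb E_\pi\langle f',u\rangle^2\le2eM$. Now sum over an orthonormal basis. ∎

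### A.2 Proof of Proposition 3.5

Fix $y$, and put $G(y)=1+\|f'(y)\|/\sqrt M$. Iterate $w_0=y$ and $w_{i+1}=y-\eta f'(w_i)$. The residuals $\zeta_i=f'(w_i)+(w_i-y)/\eta$ satisfy
$$w_i-w_{i+1}=\eta\zeta_i,\qquad\zeta_{i+1}=f'(w_{i+1})-f'(w_i).$$
By (3), $\|\zeta_{i+1}\|\le\sqrt M+\|\zeta_i\|/4$. Hence $O(1+\log G(y))$ queries give a point $w$ whose residual satisfies $\|\zeta\|\le2\sqrt M$.

By Lemma 3.1(a) and (3), the RGO potential $U=f+\|\cdot-y\|^2/(2\eta)$ lies between the functions
$$U_\pm(x)=U(w)+\langle\zeta,x-w\rangle+\Big(\frac1{2\eta}\pm M\Big)\|x-w\|^2\pm1.$$
Propose from the Gaussian law proportional to $e^{-U_-}$, and accept with probability $e^{U_--U}$. The output is exact. Each trial succeeds with probability at least
$$\frac{\int e^{-U_+}}{\int e^{-U_-}}\ge e^{-2}\Big(\frac{1-2\eta M}{1+2\eta M}\Big)^{d/2}e^{-\eta\|\zeta\|^2}\ge c.$$

It remains to bound $\mathbb E\log G(Y_j')$ for the chain started from $\rho_0$. For the stationary chain, Lemma 3.1(c) and (3) give $\mathbb EG(Y_j)\le C\sqrt d$.

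Use the coupling from Proposition 3.4. Conditionally on $(X,X')$, apply Lemma 3.2 with $m=m(\Delta)$, or with $m=1$ if $\Delta=0$. The KL divergence of the law of $Y_j'-v_j$ from that of $Y_j$ is at most $\log(1+\chi^2)\le13\Phi(\Delta)$. The variational formula for KL divergence and Jensen's inequality give
$$\mathbb E\log G(Y_j'-v_j)\le13\,\mathbb E\Phi(\Delta)+\log\mathbb EG(Y_j).$$
By (3), $\mathbb E\Phi(\Delta)\le1+MW^2$ and $G(Y_j')\le(2+\sqrt M\Delta)\,G(Y_j'-v_j)$. Therefore $\mathbb E\log G(Y_j')\le C(\log(2d)+MW^2)$. ∎

### A.3 Proof of Lemma 5.1

Start with any lattice $\Lambda$ of minimum distance $2\ell$. Suppose that its covering radius $D$ exceeds $4\ell$. The lattice $\Lambda/2$ has covering radius $D/2$, so some $x\in\Lambda/2$ has $\operatorname{dist}(x,\Lambda)\ge D/2>2\ell$. Then $\Lambda\cup(\Lambda+x)$ is a lattice with the same minimum distance and half the covolume.

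The covolume is always at least $|B_\ell|$, so this step can be repeated only finitely often. The final lattice has packing radius $\ell$ and covering radius at most $4\ell$. ∎
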